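\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{On a Simpler Proof of the $R$-Linear Convergence Rate of the Barzilai-Borwein Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Barzilai-Borwein (BB) method is a widely used gradient method whose non-monotone iterates make it awkward to analyze. Li and Sun showed that it converges $R$-linearly at the rate $1-\frac1\kappa$, with explicit constants, on every strongly convex quadratic with condition number $\kappa$. We derive their theorem, constants included, in a few lines from the orthogonality relation that defines the stepsize. The same relation gives a second short proof, through a quadratic energy that contracts at every step. This proof replaces constants that can be exponential in the dimension by the gradient bound $\|g_k\|\le\kappa^{3/2}(1-\frac1\kappa)^k\|g_0\|$. An example shows that the exponent $3/2$ cannot be lowered.
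\end{abstract}

\section{Introduction}\label{sec:intro}

The Barzilai-Borwein (BB) method \cite{BB} moves along the negative gradient, with a stepsize computed from the last two iterates. On a quadratic, this is the stepsize that the steepest descent (SD) method would have chosen at the previous point. The delay often makes the method much faster than SD, but it allows both the objective and the gradient norm to increase.

For strongly convex quadratics, Barzilai and Borwein \cite{BB} analyzed the planar case. In any dimension, Raydan \cite{Raydan} established convergence, and Dai and Liao \cite{DaiLiao} showed that it is $R$-linear. Azmi and Kunisch \cite{AK} carried the latter result to Hilbert spaces. Li and Sun \cite{LiSun} obtained the rate $1-\frac1\kappa$, where $\kappa$ is the condition number, with an explicit constant for each eigenvector direction, and Li and Huang \cite{LiHuang} extended such bounds to other stepsizes. Recently, Yang and Yuan \cite{YYsharp} proved by ergodic methods that the worst asymptotic rate is $\frac{\kappa-1}{\kappa+1}$. They also gave two further proofs of $R$-linear convergence, one from a Lyapunov function of the two extreme gradient components \cite{YYlyap} and one from Raydan's theorem \cite{YYcone}.

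The constants in these last three works come from compactness arguments. The simplest earlier proof of the explicit bound that we know is still that of Li and Sun. Like \cite{Raydan,DaiLiao}, it climbs the spectrum one eigenvalue at a time. It shows that a component contracts once it dominates the lower ones, and then reasons backwards from a first violation of the desired bound. Is this scheme necessary?

In this paper, we give two independent proofs that do without it. The first proves the theorem of Li and Sun with its original constants (Theorem \ref{thm:main}). Its point is that a component which has just changed sign is bounded by the lower components, \emph{however large it was before}. This gives an inequality valid at every step, and the theorem follows by substitution. The second proof does not follow individual components at all. One polynomial identity shows that a quadratic energy contracts at every step (Theorem \ref{thm:energy}). The resulting constants never exceed those of \cite{LiSun} by more than an absolute factor, and they can be exponentially smaller. Neither proof uses an earlier convergence result.

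Section \ref{sec:setting} fixes the notation, and Section \ref{sec:balance} derives the inequality behind both proofs. The proofs are in Section \ref{sec:main}; a reader who wants only the theorem of Li and Sun may stop after Theorem \ref{thm:main}. Section \ref{sec:example} gives an example and a short derivation of the exact rate of \cite{YYsharp}. Section \ref{sec:conclusion} concludes.

\section{The BB Method on Quadratic Problems}\label{sec:setting}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^n}\ f(x)=\frac12x^\top Ax-c^\top x,
\end{equation}
where $A$ is symmetric, with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Put
\[
\kappa=\frac{\lambda_n}{\lambda_1},\qquad \theta=1-\frac1\kappa,\qquad
C_i=\max\left\{\frac{\lambda_i}{\lambda_1}-1,\ 1-\frac{\lambda_i}{\lambda_n}\right\}.
\]
With $g_k=Ax_k-c$, the BB method is
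\begin{equation}\label{eq:bb}
x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_{k+1}=\frac{g_k^\top g_k}{g_k^\top Ag_k}\qquad(k\ge0).
\end{equation}
As in \cite{LiSun}, the first step is an SD step, so $\alpha_0=\alpha_1$. We assume $g_0\ne0$ and $\kappa>1$, since otherwise at most one step is needed. If some $g_k$ vanishes, so do all later gradients, and we set $\alpha_{k+1}=1/\lambda_n$.

Write $g_k=\sum_{i=1}^nd_k^iv_i$. Since $g_{k+1}=(I-\alpha_kA)g_k$, the coefficients satisfy
\begin{equation}\label{eq:coef}
d_{k+1}^i=m_k^i\,d_k^i,\qquad\text{where } m_k^i=1-\alpha_k\lambda_i .
\end{equation}
A Rayleigh quotient of $A$ lies in $[\lambda_1,\lambda_n]$. Thus $1/\lambda_n\le\alpha_k\le1/\lambda_1$, which gives
\begin{equation}\label{eq:range}
m_k^1\ge0,\qquad m_k^i\le\theta,\qquad |m_k^i|\le C_i .
\end{equation}

\section{Balance of the Coefficients}\label{sec:balance}

The stepsize rule \eqref{eq:bb} says that $g_k$ is orthogonal to $(I-\alpha_{k+1}A)g_k$, that is, $\sum_{j=1}^nm_{k+1}^j(d_k^j)^2=0$. The multiplier $m_{k+1}^j$ is nonincreasing in $j$, so the positive terms of this sum precede the negative ones. Every partial sum is therefore nonnegative:
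\begin{equation}\label{eq:balance}
\sum_{j\le i}m_{k+1}^j(d_k^j)^2\ge0\qquad(k\ge0,\ 1\le i\le n).
\end{equation}
Our two proofs come from two ways of reading \eqref{eq:balance}.
\begin{enumerate}
\item A coefficient can grow only through a negative multiplier, and every negative term in \eqref{eq:balance} is paid for by the terms of lower index.
\item Any nonnegative multiple of \eqref{eq:balance} may be added to an upper bound on a weighted sum of the $(d_k^j)^2$. With a good choice of the multiple, the bound can be checked one eigenvalue at a time.
\end{enumerate}

\section{Main Results}\label{sec:main}

The first observation gives the following estimate.

\begin{proposition}\label{prop:step}
For the BB method applied to \eqref{eq:problem}, all $k\ge1$ and all $i$,
\[
|d_{k+1}^i|\le\max\Bigg\{\theta\,|d_k^i|,\ \ \frac{C_i^2}{2}\sqrt{\sum_{j<i}(d_{k-1}^j)^2}\Bigg\}.
\]
\end{proposition}

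\begin{proof}
If $m_k^i\ge0$, then $|d_{k+1}^i|\le\theta|d_k^i|$ by \eqref{eq:range}. Let $m_k^i<0$, and put $S=\sum_{j<i}(d_{k-1}^j)^2$. By \eqref{eq:balance} and $m_k^j\le m_k^1$, we have $|m_k^i|(d_{k-1}^i)^2\le m_k^1S$. The nonnegative numbers $|m_k^i|$ and $m_k^1$ have sum $\alpha_k(\lambda_i-\lambda_1)\le C_i$, so their product is at most $C_i^2/4$. Hence
\[
(d_{k+1}^i)^2=(m_{k-1}^i)^2\,(m_k^i)^2\,(d_{k-1}^i)^2\le C_i^2\,|m_k^i|\,m_k^1\,S\le\frac{C_i^4}{4}\,S.\qedhere
\]
\end{proof}

The main theorem of \cite{LiSun} follows at once.\footnote{In \cite{LiSun}, the constant $C_i$ is written $C$, and the absolute values in the definition of $F_i$ are left implicit.}

\begin{theorem}[Li and Sun]\label{thm:main}
For the BB method applied to \eqref{eq:problem}, define
\[
F_1=|d_0^1|,\qquad
F_i=\max\Bigg\{|d_0^i|,\ \frac{|d_1^i|}{\theta},\ \theta^{-2}C_i^2\sqrt{\sum_{j<i}F_j^2}\Bigg\}\quad(2\le i\le n).
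\]
Then $|d_k^i|\le F_i\theta^k$ for all $k\ge0$ and all $i$.
\end{theorem}

\begin{proof}
For $k=0,1$ the bound holds by the definition of $F_i$ and by $0\le m_0^1\le\theta$. If it holds at steps $k-1$ and $k$ for all $i$, then Proposition \ref{prop:step} gives
\[
|d_{k+1}^i|\le\theta^{k+1}\max\Bigg\{F_i,\ \frac{C_i^2}{2\theta^2}\sqrt{\sum_{j<i}F_j^2}\Bigg\}=F_i\theta^{k+1}.\qedhere
\]
\end{proof}

\noindent\textbf{Remark 1}: The bound $|m_k^i|\le C_i$ and its use across two steps appear in \cite{LiSun}, and the two signs of $m_k^i$ are the shrinking and fluctuation modes of that paper. The difference lies in the treatment of a negative multiplier. Li and Sun bound the \emph{ratio} $|d_{k+1}^i/d_k^i|$ by $\theta$, under the dominance condition $(d_{k-1}^i)^2\ge S$. To secure that condition they induct on $i$, choose a minimal counterexample in $k$, and estimate backwards from it. Proposition \ref{prop:step} bounds the \emph{value} $|d_{k+1}^i|$ and needs no condition, so all of these steps disappear. It also shows that the last entry in the definition of $F_i$ may be halved.

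\medskip
The second observation leads to a proof of the rate $\theta$ that needs neither the two modes nor a recursion for the constants.

\begin{definition}[Energy]
Let $q(u,a)=u^2-ua+a^2$, and put $u_j=\frac1{\lambda_j}-\frac1{\lambda_n}\ge0$ and $a_k=\alpha_k-\frac1{\lambda_n}\ge0$. For a fixed index $i$, the energy of the first $i$ coefficients at step $k$ is
\[
V_k=\sum_{j\le i}q(u_j,a_k)\,\frac{(d_k^j)^2}{\lambda_j}.
\]
\end{definition}

In these variables,
\begin{equation}\label{eq:shift}
m_k^j=\lambda_j(u_j-a_k),\qquad 0\le\lambda_ju_j\le\theta .
\end{equation}

\begin{proposition}\label{prop:energy}
For the BB method applied to \eqref{eq:problem}, $V_{k+1}\le\theta^2V_k$ for all $k\ge0$.
\end{proposition}

\begin{proof}
We use the identity
\begin{multline*}
u^2q(u,a)-(u-a)^2q(u,b)-b(a^2+b^2)(u-b)\\
=ua\big(b^2+(u-b)^2\big)+b(u+b)(u-b)^2,
\end{multline*}
both sides of which equal $(a+b)u^3-(2ab+b^2)u^2+(2ab^2-b^3)u+b^4$. The right side is nonnegative for $u,a,b\ge0$. Take $(u,a,b)=(u_j,a_k,a_{k+1})$, multiply by $\lambda_j(d_k^j)^2$, and sum over $j\le i$. By \eqref{eq:coef} and \eqref{eq:shift}, the three terms on the left give
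\[
\theta^2V_k-V_{k+1}-a_{k+1}(a_k^2+a_{k+1}^2)\sum_{j\le i}m_{k+1}^j(d_k^j)^2\ge0 .
\]
The last sum is nonnegative by \eqref{eq:balance}.
\end{proof}

\begin{theorem}\label{thm:energy}
For the BB method applied to \eqref{eq:problem}, all $k\ge0$ and all $i$,
\begin{equation}\label{eq:norm}
\sum_{j\le i}\frac{(d_k^j)^2}{\lambda_j^3}\le\theta^{2k}\sum_{j\le i}\frac{(d_0^j)^2}{\lambda_j^3}.
\end{equation}
In particular, $\|g_k\|\le\kappa^{3/2}\theta^k\|g_0\|$, and
\[
|d_k^i|\le G_i\theta^k\qquad\text{with}\quad G_i=\sqrt{\sum_{j\le i}(\lambda_i/\lambda_j)^3(d_0^j)^2}.
\]
\end{theorem}

\begin{proof}
Denote the left side of \eqref{eq:norm} by $E_k$. Since $q(u,a)\ge(u-a)^2$ for $u,a\ge0$, relation \eqref{eq:shift} gives $E_{k+1}\le V_k$. Since $q(u,a)=u^2-a(u-a)$, it also gives
\[
V_0\le\theta^2E_0-a_0\sum_{j\le i}\lambda_j^{-2}m_0^j(d_0^j)^2
\le\theta^2E_0-a_0\alpha_0^2\sum_{j\le i}m_0^j(d_0^j)^2\le\theta^2E_0 .
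\]
The second inequality holds because $\lambda_j^{-2}-\alpha_0^2$ has the sign of $m_0^j$. The third is \eqref{eq:balance}, because $m_0^j=m_1^j$. Proposition \ref{prop:energy} now yields $E_{k+1}\le\theta^{2k}V_0\le\theta^{2k+2}E_0$. For the last two claims, take $i=n$ in \eqref{eq:norm}, or keep only the term $j=i$ on its left side.
\end{proof}

\noindent\textbf{Remark 2}: Theorem \ref{thm:energy} by itself implies Theorem \ref{thm:main} up to an absolute factor. Let $r=\lambda_i/\lambda_1$. Averaging the two entries in the definition of $C_i$ gives $C_i\ge r\theta/2$, so $\sum_{j<i}(d_0^j)^2\le16F_i^2/r^4$ and
\[
G_i^2\le(d_0^i)^2+r^3\sum_{j<i}(d_0^j)^2\le17F_i^2 .
\]
In the other direction the gap can be exponential in $n$. If $\lambda_2=\dots=\lambda_n$, then $F_n\ge\kappa^{2(n-1)}|d_0^1|$, whereas $G_n\le\kappa^{3/2}\|g_0\|$ always.

\medskip
\noindent\textbf{Remark 3}: For $i=n$, inequality \eqref{eq:norm} reads $\|x_k-x^*\|_{A^{-1}}\le\theta^k\|x_0-x^*\|_{A^{-1}}$, where $x^*$ is the minimizer and $\|z\|_{A^{-1}}^2=z^\top A^{-1}z$. The closest precedent for Proposition \ref{prop:energy} that we know is the Lyapunov function of Yang and Yuan \cite{YYlyap}, a product of powers of the two extreme gradient components. That function does not control the whole gradient, so their convergence proof also needs an induction over subsets of the spectrum and a compactness argument. The energy $V_k$ controls $g_{k+1}$ directly.

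\section{An Example and the Exact Linear Rate}\label{sec:example}

It is natural to ask how much is lost in the bound $\|g_k\|\le\kappa^{3/2}\theta^k\|g_0\|$. The following example shows that the prefactor has the right order.

\begin{proposition}\label{prop:example}
For every $A$ as in \eqref{eq:problem}, there is an initial point with $g_0\neq0$ for which $\|g_2\|\ge\frac16\kappa^{3/2}\theta^2\|g_0\|$.
\end{proposition}

\begin{proof}
Choose $x_0$ so that $g_0=\sqrt\kappa\,v_1+v_n$. Then $\alpha_0=\alpha_1=\frac{\kappa+1}{2\lambda_n}$, so $m_0^n=m_1^n=-\kappa\theta/2$ and $d_2^n=\kappa^2\theta^2/4$. The claim follows from $\|g_0\|\le\sqrt{2\kappa}$ and $4\sqrt2<6$.
\end{proof}

The rate $\theta$ can be lowered slightly. Li and Sun \cite{LiSun} showed that $g_0=v_1+v_n$ gives $\|g_k\|=\rho^k\|g_0\|$ with $\rho=\frac{\kappa-1}{\kappa+1}$, and Yang and Yuan \cite{YYsharp} proved that no trajectory has a larger asymptotic rate. In our setting, their bound follows from Theorem \ref{thm:energy} in an explicit form. We use the familiar fact that shifting the spectrum only rescales the gradients. The comparison of two endpoint products at the end of the proof follows the treatment of periodic orbits in \cite[Section 7]{YYsharp}.

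\begin{proposition}\label{prop:sharp}
For the BB method applied to \eqref{eq:problem} and all $k\ge1$,
\[
\|g_k\|\le e\,(\kappa+2k)^{3/2}\rho^k\|g_0\| .
\]
\end{proposition}

\begin{proof}
We may assume $g_k\ne0$. Put $\varepsilon=\frac{\lambda_n-\lambda_1}{\kappa-1+2k}$, $s=\lambda_1-\varepsilon>0$ and $t=\lambda_n+\varepsilon$. The matrices $A-sI$ and $tI-A$ are positive definite, each with condition number $\kappa+2k$. Run the BB method for either of them from the initial gradient $g_0$, and let $\sigma=s$ or $\sigma=t$ accordingly. As long as its gradients are nonzero multiples of the original ones, its $l$-th step multiplies the gradient by
\[
I-\frac{A-\sigma I}{\alpha_l^{-1}-\sigma}=\frac{I-\alpha_lA}{1-\sigma\alpha_l}.
\]
By induction, its $k$-th gradient is $g_k/\prod_{l<k}(1-\sigma\alpha_l)$. Theorem \ref{thm:energy}, applied to both matrices, therefore gives
\[
\|g_k\|\le(\kappa+2k)^{3/2}\|g_0\|\,\min\Big\{\prod_{l<k}(1-s\alpha_l),\ \prod_{l<k}(t\alpha_l-1)\Big\}.
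\]
All factors in these products are positive. Let $\bar\alpha$ be the mean of $\alpha_0,\dots,\alpha_{k-1}$. By the AM--GM inequality, the $k$-th root of the minimum is at most
\[
\min\{1-s\bar\alpha,\ t\bar\alpha-1\}\le\frac{t(1-s\bar\alpha)+s(t\bar\alpha-1)}{t+s}=\frac{t-s}{t+s}\le\rho\Big(1+\frac1k\Big).
\]
Finally, $(1+1/k)^k\le e$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the theorem of Li and Sun, with its original constants, follows from one estimate for a change of sign and an induction on the iteration count. The same orthogonality relation also makes a quadratic energy contract at every step. This gives the rate $1-\frac1\kappa$ with the prefactor $\kappa^{3/2}$, whose order is optimal, and leads quickly to the exact asymptotic rate. We do not know the best dependence on $k$ of the prefactor in Proposition \ref{prop:sharp}, or whether a similar energy exists for stepsizes with longer delays.

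\end{document}
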